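# The Approximability of the Coordinator Alphabet in Coordination Control of Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordination control begins with a choice of the events that are communicated to all local supervisors. For two subsystems, one can always communicate all $N$ private events of one of them, but the other supervisor then becomes monolithic. We prove that this trivial choice is essentially the best that an efficient algorithm can guarantee. Assume that $\mathrm{NP}\not\subseteq \mathrm{DTIME}(m^{O(\log m)})$, and let $0<\epsilon<1$. Then no polynomial-time algorithm distinguishes instances where $N^{\epsilon}$ added events meet all conditions of the relaxed coordination framework from instances where no choice of $(1-\epsilon)N$ events allows any safe and nonblocking control. The same gap holds for sensor selection. We then let the supervisors exchange data at coordinator events and decide on these events jointly. Under full observation, the alphabets that achieve a controllable and closed specification are exactly the vertex covers of an explicit graph. For two subsystems, an optimal alphabet is then computable in polynomial time.

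## 1. Introduction

This paper studies the first step of coordination control of modular discrete-event systems: the choice of the coordinator alphabet. In the theory of Ramadge and Wonham [18], a supervisor disables controllable events so that the plant stays within a specification and can always complete a task. For plants composed of several subsystems, Komenda, Masopust and van Schuppen [8, 10] replace the monolithic supervisor by local ones. Each local supervisor works with the events of its own subsystem and with a common coordinator alphabet $\Sigma_k$. Their relaxed framework [11] takes the supervisor for the coordinator out of the closed loop, and with it several restrictive conditions.

The benefit of the method depends on $\Sigma_k$ being small. If there are two subsystems and $\Sigma_k$ contains all $N$ private events of one of them, the other supervisor faces the whole plant. A polynomial-time algorithm finds some alphabet that makes the specification conditionally decomposable [9], and finding a smallest one is NP-hard [10]. That reduction is from set cover, so it leaves room for a logarithmic approximation. The growth of $\Sigma_k$ is singled out in [11] as a limitation of the approach, and [12] asks for further relaxations of the framework.

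Our main result, Theorem 3, determines the approximability of the problem in terms of the number of events, assuming $\mathrm{NP}\not\subseteq\mathrm{DTIME}(m^{O(\log m)})$. Even when $N^\epsilon$ events suffice, no polynomial-time algorithm can be relied on to save an $\epsilon$-fraction of the trivial $N$ events. The small alphabet meets every condition of [11], whereas the algorithm is asked only for an alphabet that permits some safe and nonblocking behavior. Hence no weakening of conditional decomposability or conditional controllability can help.

The closest earlier lower bound concerns sensor selection. Rohloff, Khuller and Kortsarz [19] relate that problem to cuts in edge-colored graphs and obtain hardness factors of the form $2^{\log^{1-\delta}n}$ under a quasi-polynomial hardness assumption; see [20] for communicated events in decentralized control. Such factors are smaller than every power of $n$. Corollary 7 gives the factor $|\Sigma|^{1-\epsilon}$ for sensor selection as well.

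The core of the proof is a gap theorem for the minimum satisfying assignment of a monotone formula (Theorem 4). To our knowledge, the factors previously obtained for this problem from standard worst-case assumptions are subpolynomial, even for monotone circuits [1, 5]. Polynomial factors were known under an average-case conjecture [4], and for a variant in which the monotone function need not be given by a monotone circuit [22]. Our construction borrows three ideas: dispersers as a source of gaps, from Umans [22]; hashing inside monotone circuits, from Marx [15]; and list recovery along a binary tree, from Ngo, Porat and Rudra [16]. It does not use the PCP theorem.

Our second result shows what does help. Suppose that the supervisors may exchange data at coordinator events and decide on these events jointly. Under full observation, choosing $\Sigma_k$ then becomes a vertex cover problem (Theorem 14). For two subsystems, the maximally permissive nonblocking behavior and a smallest alphabet that achieves it are computable in polynomial time. This part applies the diamond technique of asynchronous automata [24, 21, 13, 14].

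Section 2 fixes the notation. Section 3 states the main result and reduces it to the gap theorem, which is proved in Section 4. Section 5 treats the exchange of data and gives an example. Section 6 concludes, and the appendix contains auxiliary results.

## 2. Preliminaries and definitions

We follow the notation of [3, 11]. The prefix closure of a language $L$ is $\overline L$. Logarithms are binary.

*Generators.* A generator $G$ is a finite deterministic automaton with a partial transition function $\delta$. Its generated and marked languages are $L(G)$ and $L_m(G)$. In algorithmic problems, plants and specifications are given by generators.

*Natural projections and synchronous product.* The plant is $G=G_1\parallel\dots\parallel G_n$, where $G_i$ has the alphabet $\Sigma_i$ and $\Sigma=\bigcup_i\Sigma_i$. Events of two or more subsystems are *shared* and form the set $\Sigma_s$. The other events are *private*. A *coordinator alphabet* is a set $\Sigma_k$ with $\Sigma_s\subseteq\Sigma_k\subseteq\Sigma$, and its *cost* is $|\Sigma_k\setminus\Sigma_s|$. We put $\Sigma_{i+k}=\Sigma_i\cup\Sigma_k$ and write $P_k$ and $P_{i+k}$ for the natural projections onto $\Sigma_k^*$ and $\Sigma_{i+k}^*$.

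Until Section 5 we have $n=2$. The coordinator is $G_k=P_k(G_1)\parallel P_k(G_2)$. By Lemma 16, the generator $G_i\parallel G_k$ generates $P_{i+k}(L(G))$ and marks $P_{i+k}(L_m(G))$.

*Supervisory control.* The events are divided into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_u$. A supervisor $S$ assigns to every word of its plant a set of enabled events that contains the uncontrollable ones. It need not have finite memory. The closed-loop language is $L(S/G)$.

A language $K\subseteq L_m(G)$ is *controllable* if $\overline K\Sigma_u\cap L(G)\subseteq\overline K$, and *closed* if $K=\overline K\cap L_m(G)$. It is *observable* with respect to $\Sigma_o\subseteq\Sigma$ if, whenever $s,s'\in\overline K$ have the same projection onto $\Sigma_o^*$ and $a\in\Sigma_c$, the conditions $sa\in\overline K$ and $s'a\in L(G)$ imply $s'a\in\overline K$. Except in Corollary 7, every supervisor observes all events of its alphabet.

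*Conditional properties.* A language $K$ is *conditionally decomposable* if $K=P_{1+k}(K)\parallel P_{2+k}(K)$. Equivalently, $K$ is the product of some language over $\Sigma_{1+k}$ and some language over $\Sigma_{2+k}$. It is *conditionally controllable* (*conditionally closed*) if $P_{i+k}(K)$ is controllable (closed) with respect to $G_i\parallel G_k$ for $i=1,2$.

*Monotone formulas.* A monotone formula is built from variables by binary $\wedge$ and $\vee$. A monotone circuit may also share subformulas. A set $T$ of variables *satisfies* a formula if the formula is true when exactly the variables of $T$ are true.

## 3. Choice of the coordinator alphabet

We consider a strong and a weak requirement on the alphabet.

**Definition 1 (Admissible and feasible alphabets).** Let $\emptyset\ne K\subseteq L_m(G)$. A coordinator alphabet is *admissible* if $K$ and $\overline K$ are conditionally decomposable and $K$ is conditionally controllable and conditionally closed. It is *feasible* if there are supervisors $S_1$ and $S_2$ whose closed loop
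$$L_S=L(S_1/[G_1\parallel G_k])\parallel L(S_2/[G_2\parallel G_k])$$
is safe, that is, $L_S\cap L_m(G)\subseteq K$, and nonblocking, that is, $\overline{L_S\cap L_m(G)}=L_S$.

By the existence theorem of [11], an admissible alphabet allows nonblocking supervisors that achieve $K$ exactly. Hence it is feasible. Feasibility places no demand on permissiveness.

**Problem 2 (Coordinator alphabet).** Given $G_1$, $G_2$ and $K$, find a coordinator alphabet of minimum cost that (a) makes $K$ and $\overline K$ conditionally decomposable, or (b) is admissible, or (c) is feasible.

Let $N=\min_i|\Sigma_i\setminus\Sigma_s|$. Version (a) has a trivial approximation with ratio $N$. Test $\Sigma_s$ by the algorithm of [9], and if the test fails, return the smaller of $\Sigma_1$ and $\Sigma_2$. The main theorem shows that this can hardly be improved.

**Theorem 3.** *For every $0<\epsilon<1$, there is a deterministic algorithm that transforms a 3-CNF formula $\psi$ with $m$ variables, in time $m^{O(\log m)}$, into an instance of Problem 2 with three shared events, $N\ge m$ and $|\Sigma|\le5N+3$. The instance has an admissible alphabet of cost $N$, and the following hold.*

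1. *If $\psi$ is satisfiable, there is an admissible alphabet of cost at most $N^\epsilon$.*
2. *If $\psi$ is unsatisfiable, no alphabet of cost at most $(1-\epsilon)N$ is feasible, and none makes $K$ or $\overline K$ conditionally decomposable.*

We derive it from the following statement, which is proved in Section 4.

**Theorem 4 (Gap theorem).** *For every $0<\epsilon<1$, a 3-CNF formula $\psi$ with $m$ variables can be transformed in deterministic time $m^{O(\log m)}$ into a monotone formula $\Phi$ over a set $A$ of $N$ variables, where $m\le N\le m^{O(1)}$, such that the following hold.*

1. *If $\psi$ is satisfiable, some set of at most $N^\epsilon$ variables satisfies $\Phi$.*
2. *If $\psi$ is unsatisfiable, no set of at most $(1-\epsilon)N$ variables satisfies $\Phi$.*

*A monotone circuit equivalent to $\Phi$ can be constructed in polynomial time.*

Let $\Phi$ be a monotone formula over a set $A$ of $N$ variables. We regard the variables as events and define a finite language $R=R(\Phi)$ over $A\cup\{0,1\}$ by
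$$R(a)=\{a\},\qquad R(\Phi_1\vee\Phi_2)=R(\Phi_1)R(\Phi_2),\qquad R(\Phi_1\wedge\Phi_2)=0R(\Phi_1)\cup1R(\Phi_2).$$
A concatenation has a word avoiding a set $T\subseteq A$ exactly when both factors do, and a union has one exactly when one of its parts does. By induction,
$$T\text{ satisfies }\Phi\iff\text{every word of }R\text{ contains an event of }T.\tag{1}$$
Taking $T=A$ shows that $R$ is disjoint from $\{0,1\}^*$. The recursion also gives a generator for $R$ of size linear in $\Phi$, with a single marked state that has no outgoing transitions.

Put $d=\lceil\log N\rceil$ and $B=\{b_{w,\beta}\mid w\in\{0,1\}^d,\ \beta\in\{0,1\}\}$. Let
$$\Sigma_s=\{0,1,\#\},\qquad\Sigma_1=\Sigma_s\cup A,\qquad\Sigma_2=\Sigma_s\cup B,\qquad\Sigma_c=B.$$
Define trim generators $G_1$, $G_2$ and a specification $K$ by
$$\begin{aligned}
L_m(G_1)&=\{r\#w\mid r\in R\cup\{0,1\}^*\},\\
L_m(G_2)&=\{r\#w\,b_{w,\beta}\mid r\in\{0,1\}^*,\ \beta\in\{0,1\}\},\\
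K&=\{r\#w\,b_{w,1}\mid r\in R\}\cup\{r\#w\,b_{w,0}\mid r\in\{0,1\}^*\},
\end{aligned}$$
where $w$ ranges over $\{0,1\}^d$. All three generators can be built in time polynomial in $N$ and the size of $\Phi$.

The plant marks the words $r\#w\,b_{w,\beta}$ with $r\in R\cup\{0,1\}^*$ and generates their prefixes. The specification asks the second subsystem to report whether the first has executed a private event. The word $w$ selects the pair of events to be used for the report.

**Lemma 5.** *The instance above has the following properties.*

1. *If $T\subseteq A$ satisfies $\Phi$, then $\Sigma_k=\Sigma_s\cup T$ is admissible.*
2. *If $\Sigma_k$ has cost less than $N$ and $\Sigma_k\cap A$ does not satisfy $\Phi$, then $\Sigma_k$ is not feasible, and neither $K$ nor $\overline K$ is conditionally decomposable.*

*Proof.* (1) Let $K'$ consist of those words over $\Sigma_{2+k}$ in which an event $b_{w,1}$ occurs only if some event of $T$ occurs, and an event $b_{w,0}$ occurs only if no event of $T$ occurs. By equivalence (1), a word $r\in R\cup\{0,1\}^*$ belongs to $R$ exactly when it contains an event of $T$. Therefore
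$$K=L_m(G_1)\parallel\bigl(L_m(G_2)\parallel K'\bigr),\qquad\overline K=L(G_1)\parallel\bigl(L(G_2)\parallel K'\bigr),$$
and both languages are conditionally decomposable.

The generator $G_1\parallel G_k$ has the same languages as $G_1$, and $P_{1+k}(K)=L_m(G_1)$. This projection is thus controllable and closed.

The language $\overline{P_{2+k}(K)}$ contains every word of $L(G_2\parallel G_k)$ that does not end in $B$. Since $B=\Sigma_c$, the language $P_{2+k}(K)$ is controllable. It is also closed: every marked word of $G_2\parallel G_k$ ends in $B$, and every word of $\overline{P_{2+k}(K)}$ that ends in $B$ belongs to $P_{2+k}(K)$.

(2) By equivalence (1), some $r\in R$ contains no event of $\Sigma_k\cap A$. Let $r_0\in\{0,1\}^*$ arise from $r$ by erasing the events of $A$. Since the cost is less than $2^d$, there is a word $w$ with $b_{w,0},b_{w,1}\notin\Sigma_k$. Consider
$$s=r_0\#w\,b_{w,1}\in L_m(G)\setminus\overline K.$$
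We have $P_{1+k}(s)=P_{1+k}(r_0\#w\,b_{w,0})$ and $P_{2+k}(s)=P_{2+k}(r\#w\,b_{w,1})$, and both words on the right belong to $K$. Hence neither $K$ nor $\overline K$ is conditionally decomposable.

Suppose that $S_1$ and $S_2$ give a safe and nonblocking closed loop $L_S$. The words $r\#w$ and $r_0\#w$ consist of uncontrollable events, so both belong to $L_S$. The only extension of $r\#w$ in $K$ is $r\#w\,b_{w,1}$. Thus $S_2$ enables $b_{w,1}$ after observing $P_{2+k}(r\#w)=P_{2+k}(r_0\#w)$. This event is not in the alphabet of $S_1$. It follows that $s\in L_S$, which contradicts safety. ∎

*Proof of Theorem 3.* Apply the construction to the formula of Theorem 4. We have $|A|=N$ and $2N\le|B|<4N$. The set $A$ satisfies $\Phi$, so $\Sigma_1$ is admissible by Lemma 5. The two cases follow from the same lemma. ∎

**Corollary 6.** *Assume that $\mathrm{NP}\not\subseteq\mathrm{DTIME}(m^{O(\log m)})$, and let $0<\epsilon<1$. No polynomial-time algorithm performs the following task for all sufficiently large $N$: given an instance with an admissible alphabet of cost at most $N^\epsilon$, find an alphabet of cost at most $(1-\epsilon)N$ that is feasible or makes $K$ conditionally decomposable. Moreover, no version of Problem 2 has a polynomial-time approximation with ratio $|\Sigma|^{1-\epsilon}$.*

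*Proof.* Run such an algorithm on the instance built from $\psi$. Accept if it returns an alphabet $\Sigma_k$ of cost at most $(1-\epsilon)N$ such that $\Sigma_k\cap A$ satisfies $\Phi$. By Lemma 5 and Theorem 4, this decides satisfiability in time $m^{O(\log m)}$.

For the last claim, use the reduction with $\epsilon/2$. If $\psi$ is satisfiable, the approximation has cost at most $(5N+3)^{1-\epsilon}N^{\epsilon/2}$. For large $N$, this is at most $(1-\epsilon/2)N$, so the same test applies. ∎

The construction also applies to a single supervisor with partial observation.

**Corollary 7 (Sensor selection).** *Under the same assumption, for no $\epsilon>0$ can a smallest set $\Sigma_o$ that makes a specification observable be approximated in polynomial time with ratio $|\Sigma|^{1-\epsilon}$.*

*Proof.* Use the plant $G_1\parallel G_2$ and the specification above with $d=0$, so that $|\Sigma|=N+5$. If $T$ satisfies $\Phi$, then observing $\Sigma_s\cup T$ determines which report is legal, and $K$ is observable. If $\Sigma_o\cap A$ does not satisfy $\Phi$, choose $r\in R$ avoiding this set and erase its events of $A$ to obtain $r_0$. The words $r\#$ and $r_0\#$ violate observability. Hence the optimum is at most $N^\epsilon+3$ in the first case of Theorem 4 and exceeds $(1-\epsilon)N$ in the second. Since $\epsilon$ is arbitrary, the claim follows. ∎

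## 4. A gap for monotone formulas

We encode truth assignments by small subsets of $A$, in such a way that a set omitting an $\epsilon$-fraction of $A$ contains the codes of few assignments. The formula $\Phi$ recovers these assignments and tests them against $\psi$. The difficulty is to do so without negation and without enumerating all $2^m$ assignments.

### 4.1. Encoding of assignments

We may assume that $m\ge2$ is a power of two, that the variables of $\psi$ are $x_0,\dots,x_{m-1}$, and that no clause is repeated. Fix an integer $\ell\ge4/\epsilon$ and a prime $q$ with $(\ell m)^\ell<q\le2(\ell m)^\ell$. Let $F$ be the field with $q$ elements, and let $\gamma$ generate its multiplicative group.

The variables of $\Phi$ are the points of $A=F^\ell$. Thus $N=q^\ell=m^{O(1)}$.

For $x\in F^m$ and $y\in F$, put
$$f_x(Y)=\sum_{i=0}^{m-1}x_iY^i,\qquad\lambda_y(x)=\bigl(f_x(y),f_x(\gamma y),\dots,f_x(\gamma^{\ell-1}y)\bigr)\in A.$$
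Each map $\lambda_y$ is linear. Define
$$C=\{z(1,y,\dots,y^{\ell-1})\mid y,z\in F\},\qquad\operatorname{code}(x)=\bigcup_{y\in F}\bigl(\lambda_y(x)+C\bigr).$$
Then $|\operatorname{code}(x)|\le q^3$. The following lemma is proved in the appendix.

**Lemma 8.** *If $T\subseteq A$ and $|T|\le(1-\ell^2/q)N$, then fewer than $N$ vectors $x\in F^m$ satisfy $\operatorname{code}(x)\subseteq T$.*

Since $q>\ell^3$, we have $\ell^2/q<\epsilon$. The lemma therefore applies to every set of size at most $(1-\epsilon)N$.

### 4.2. Construction of the formula

An *interval* is a set obtained from $I_0=\{0,\dots,m-1\}$ by repeated halving. An interval $I$ with $|I|\ge2$ is *inner*, and its halves are denoted by $I'$ and $I''$. There are $m-1$ inner intervals. For $x\in\{0,1\}^m$, let $x_I$ agree with $x$ on $I$ and be zero elsewhere. We say that $x$ is *supported on* $I$ if $x=x_I$.

Let $\Lambda$ consist of the maps $\lambda_y$ and the coordinate maps $\pi_i(x)=(x_i,0,\dots,0)\in A$. For a prime $p$, the *fingerprint* of $x\in\{0,1\}^m$ is
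$$\varphi_p(x)=\sum_i2^ix_i\bmod p.$$
The fingerprint and all maps in $\Lambda$ are additive on vectors with disjoint supports.

For an interval $I$, a residue $\rho\in\mathbb Z_p$, a map $\lambda\in\Lambda$ and a point $c\in A$, we define a formula $W_I^p(\rho,\lambda,c)$. Its intended meaning is that an assignment to $I$ with fingerprint $\rho$ has been recovered, and that $\lambda$ maps this assignment to $c$. We temporarily allow Boolean constants.

If $|I|=1$, the formula is a constant. It is true exactly when one of the two vectors $x\in\{0,1\}^m$ supported on $I$ has $\varphi_p(x)=\rho$ and $\lambda(x)=c$. For an inner interval, put
$$J_I^p(\rho,\lambda,c)=\bigvee_{\substack{\rho'+\rho''=\rho\\ c'+c''=c}}\Bigl(W_{I'}^p(\rho',\lambda,c')\wedge W_{I''}^p(\rho'',\lambda,c'')\Bigr),\tag{2}$$
$$W_I^p(\rho,\lambda,c)=J_I^p(\rho,\lambda,c)\wedge\bigwedge_{y\in F}\ \bigvee_{e\in A}\Bigl(J_I^p(\rho,\lambda_y,e)\wedge\bigwedge_{a\in e+C}a\Bigr).\tag{3}$$
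Formula (2) joins assignments to the two halves. Formula (3) checks that the code of the joined assignment is present.

Let $\mathcal P$ be the set of the first $m^2N^4$ primes. We write a literal as a pair $(i,\beta)$, which stands for $x_i=\beta$. Finally, let
$$\Phi=\bigwedge_{p\in\mathcal P}\ \bigvee_{\rho\in\mathbb Z_p}\ \bigwedge_{\text{clauses }E\text{ of }\psi}\ \bigvee_{(i,\beta)\in E}W_{I_0}^p\bigl(\rho,\pi_i,(\beta,0,\dots,0)\bigr).\tag{4}$$

**Lemma 9.** *If $\psi$ is satisfiable, then a set of at most $N^\epsilon$ variables satisfies $\Phi$.*

*Proof.* Let $x$ satisfy $\psi$, and let $T$ be the union of the sets $\operatorname{code}(x_I)$ over all inner intervals $I$. Then $|T|\le mq^3\le q^4\le N^\epsilon$.

We show by induction on $|I|$ that $T$ satisfies $W_I^p(\varphi_p(x_I),\lambda,\lambda(x_I))$ for all $p$ and $\lambda$. For $|I|=1$, this is the definition. For an inner interval, additivity and the induction hypothesis show that $T$ satisfies $J_I^p(\varphi_p(x_I),\lambda,\lambda(x_I))$ for every $\lambda\in\Lambda$. In (3), choose $e=\lambda_y(x_I)$. Then $e+C\subseteq T$, which completes the induction.

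In (4), choose $\rho=\varphi_p(x)$ and, in each clause, a literal satisfied by $x$. ∎

**Lemma 10.** *If a set $T$ of at most $(1-\epsilon)N$ variables satisfies $\Phi$, then $\psi$ is satisfiable.*

*Proof.* We define sets $V_I\subseteq\{0,1\}^m$ of vectors supported on $I$. If $|I|=1$, then $V_I$ contains both such vectors. For an inner interval, put
$$U_I=\{x'+x''\mid x'\in V_{I'},\ x''\in V_{I''}\},\qquad V_I=\{x\in U_I\mid\operatorname{code}(x)\subseteq T\}.$$
By Lemma 8, $|V_I|\le N$ for every $I$. Hence $|U_I|\le N^2$.

These sets depend on $T$ but not on any prime, so we can choose one prime that suits all of them. There are fewer than $mN^4$ pairs of distinct vectors $x,\tilde x$ that lie in a common set $U_I$. For each pair, the integer $\sum_i2^i(x_i-\tilde x_i)$ is nonzero and has absolute value less than $2^m$. It therefore has fewer than $m$ prime divisors. Thus there is a prime $p\in\mathcal P$ for which $\varphi_p$ is injective on every $U_I$. Fix this prime.

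We prove the following claim by induction on $|I|$.

> If $T$ satisfies $W_I^p(\rho,\lambda,c)$, then some $x\in V_I$ has $\varphi_p(x)=\rho$ and $\lambda(x)=c$.

For $|I|=1$, this is the definition. Let $I$ be inner. By (2), additivity and the induction hypothesis, whenever $T$ satisfies a formula $J_I^p(\rho,\tilde\lambda,\tilde c)$, some vector of $U_I$ has fingerprint $\rho$ and is mapped by $\tilde\lambda$ to $\tilde c$. By the choice of $p$, this vector is determined by $\rho$ alone.

Now let $T$ satisfy $W_I^p(\rho,\lambda,c)$. The first conjunct of (3) gives the unique vector $x\in U_I$ with fingerprint $\rho$, and $\lambda(x)=c$. For each $y\in F$, the second conjunct gives a point $e$ such that $e+C\subseteq T$ and $T$ satisfies $J_I^p(\rho,\lambda_y,e)$. Uniqueness yields $e=\lambda_y(x)$. Hence $\operatorname{code}(x)\subseteq T$ and $x\in V_I$, which proves the claim.

Since $T$ satisfies (4), it satisfies the conjunct for $p$ with some residue $\rho$. By the claim, each clause of $\psi$ is satisfied by a vector of $V_{I_0}$ with fingerprint $\rho$. There is at most one such vector, so it satisfies all clauses. ∎

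### 4.3. Complexity

*Proof of Theorem 4.* Lemmata 9 and 10 give the gap, and it remains to bound the size.

The primes of $\mathcal P$ are bounded by a polynomial in $N$. They, as well as $q$ and $\gamma$, can be found by exhaustive search in time $N^{O(1)}$. Each of the definitions (2)–(4) has $N^{O(1)}$ connectives and $N^{O(1)}$ occurrences of variables or previously defined formulas. The recursion has depth $\log m$. Hence $\Phi$ can be written out in time $N^{O(\log m)}=m^{O(\log m)}$. There are only $N^{O(1)}$ tuples $(p,I,\rho,\lambda,c)$, so sharing subformulas gives a circuit of polynomial size.

Finally, remove the constants by the usual simplification rules. If the result is the constant true, then $\psi$ is satisfiable by Lemma 10, and we output a single variable instead. If it is the constant false, then $\psi$ is unsatisfiable by Lemma 9, and we output the conjunction of all variables. ∎

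In particular, it is NP-hard to approximate the minimum satisfying assignment of a monotone *circuit* with $N$ inputs with ratio $N^{1-\epsilon}$. The stronger assumption in Corollaries 6 and 7 is needed because a generator cannot share subformulas. The generators in Theorem 3 have $N^{O(\log N)}$ states.

**Remark 11.** The construction also gives a bound in terms of the input length $\nu$. Lemmata 8–10 hold for every prime $q>(\ell m)^\ell$. Take $\epsilon=1/4$ and $q=\Theta(2^{\log^\kappa m})$ for a constant $\kappa\ge2$. For large $m$, the gap exceeds $q$, while $\log\nu=O(\log^{\kappa+1}m)$. Given $\delta>0$, choose $\kappa$ with $(\kappa+1)(1-\delta)<\kappa$. Then a polynomial-time approximation of Problem 2 with ratio $2^{\log^{1-\delta}\nu}$ would place NP in quasi-polynomial time.

## 5. Coordination with exchange of data

In the instances of Section 3, the second supervisor lacks a single bit of information. The choice of $\Sigma_k$ is hard because this bit must be inferred from occurrences of plant events. We now allow coordinator events to carry data. The number $n\ge2$ of subsystems is arbitrary.

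### 5.1. Characterization of coordinator alphabets

For a word $s$, let $D(s)=(P_{1+k}(s),\dots,P_{n+k}(s))$ be the pooled observations of the supervisors. Let $\hat s$ be the longest prefix of $s$ that ends with a coordinator event, or the empty word if there is none.

**Definition 12 (Protocol).** A *protocol* over $\Sigma_k$ is a supervisor $S$ for $G$ with two properties.

1. For $a\in\Sigma_i\setminus\Sigma_k$, whether $a\in S(s)$ depends only on $D(\hat s)$ and $P_{i+k}(s)$.
2. For $a\in\Sigma_k$, whether $a\in S(s)$ depends only on $D(s)$.

Thus the supervisors may share all they know whenever a coordinator event occurs. A controllable coordinator event is granted or refused after they have been polled, and refused requests are not recorded. All other decisions are local.

Let $K\subseteq L_m(G)$ be nonempty, controllable and closed. A protocol *achieves* $K$ if $L(S/G)=\overline K$. The closed loop is then nonblocking and marks $K$.

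**Definition 13 (Conflict graph).** Events $a$ and $b$ *commute* if, for all words $s$ and $t$,
$$sabt\in\overline K\iff sbat\in\overline K,\qquad\text{and}\qquad sa,sb\in\overline K\implies sab\in\overline K.$$
The vertices of the *conflict graph* are the private events. Two of them are adjacent if they belong to different subsystems and do not commute.

Let $H$ be the minimal generator of $\overline K$, with transition function $\delta$ and $h$ states. Then $a$ and $b$ commute exactly when every state $x$ has two properties:

- $\delta(x,ab)$ and $\delta(x,ba)$ are equal or both undefined;
- they are defined whenever $\delta(x,a)$ and $\delta(x,b)$ are.

The conflict graph is therefore computable from $H$ in time $O(h|\Sigma|^2)$.

**Theorem 14.** *Let $K$ be nonempty, controllable and closed. Some protocol over $\Sigma_k$ achieves $K$ if and only if $\Sigma_k\setminus\Sigma_s$ is a vertex cover of the conflict graph. In that case, it suffices for the coordinator and each local supervisor to store one state of $H$, and for each message to carry one such state.*

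*Proof.* (If) For $s=\hat sv\in\overline K$, let $v_i$ be the projection of $v$ onto $(\Sigma_i\setminus\Sigma_k)^*$. The coordinator stores the state $x$ of $H$ reached by $\hat s$. Supervisor $i$ stores $x_i=\delta(x,v_i)$, which it updates by itself.

Let $a\in\Sigma_i\setminus\Sigma_k$. By Lemma 17(1), $sa\in\overline K$ exactly when $\delta(x_i,a)$ is defined. If $a$ is controllable, supervisor $i$ enables it exactly in this case.

For an event $a\in\Sigma_k$, the supervisors report $x_1,\dots,x_n$. By a search in $H$, the coordinator finds words $v_i'\in(\Sigma_i\setminus\Sigma_k)^*$ with $\delta(x,v_i')=x_i$. By Lemma 17(2), $x'=\delta(x,v_1'\cdots v_n')$ is the state reached by $s$. A controllable event $a$ is granted exactly when $\delta(x',a)$ is defined. When $a$ occurs, every stored state is replaced by $\delta(x',a)$.

These decisions use only the data allowed by Definition 12. By controllability, uncontrollable events of the plant never leave $\overline K$. Induction on the length of words gives $L(S/G)=\overline K$.

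(Only if) Let $S$ achieve $K$. Take $a\in\Sigma_i\setminus\Sigma_k$ and $b\in\Sigma_j\setminus\Sigma_k$ with $i\ne j$. An occurrence of $a$ changes neither the state of $G_j$ nor the data on which the decision about $b$ is based. The same holds with $a$ and $b$ exchanged. Hence
$$sab\in\overline K\iff sa,sb\in\overline K\iff sba\in\overline K.$$
For every $t$, the words $sabt$ and $sbat$ have the same projections onto all subsystems and give the same data in Definition 12. Induction on $t$ shows that either both belong to $\overline K$ or neither does. Thus $a$ and $b$ commute, and every edge has an endpoint in $\Sigma_k$. ∎

**Corollary 15.** *Consider two subsystems and a closed specification whose supremal controllable sublanguage $K$ is nonempty. A coordinator alphabet of minimum cost over which a protocol achieves $K$ can be computed in polynomial time, together with such a protocol. The minimum cost equals the size of a maximum matching in the conflict graph.*

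*Proof.* The language $K$ is closed and can be computed in polynomial time [3]. For two subsystems, the conflict graph is bipartite. Apply Theorem 14, König's theorem and a bipartite matching algorithm. ∎

No observer, control consistency or nonconflict condition is needed. The method does use a generator for $K$, so it distributes the supervisor but not its synthesis.

For arbitrary $n$ and a given generator for $K$, the endpoints of a maximal matching give an approximation with ratio two. The problem is then as hard as vertex cover. Indeed, take a graph with vertices $a_1,\dots,a_n$ and at least one edge. Let $G_i$ mark $\{0,1,a_i\}^*$, and let all events be controllable. Assign distinct binary words $w_e$ of equal length to the edges $e$. The prefix closure of $\{w_ea\mid a\text{ is an endpoint of }e\}$ has the given graph as its conflict graph. According to the recent preprint [17], every fixed ratio below two is NP-hard for vertex cover, and hence for this problem.

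### 5.2. An example

Let $\Phi=(a_1\wedge a_2)\vee a_3$. Then $R=\{0a_1a_3,\ 1a_2a_3\}$ and $N=3$. In the instance of Section 3, adding either $\{a_3\}$ or $\{a_1,a_2\}$ to the shared events gives an admissible alphabet. Adding only $a_1$ does not give a feasible one, because the second supervisor cannot tell $1a_2a_3\#$ from $1\#$.

The conflict graph of this instance has no edges, since every event of $A$ precedes $\#$ and every event of $B$ follows it. A protocol over the shared events therefore achieves $K$: the first supervisor attaches to $\#$ whether a private event has occurred. The same is true of every instance in Theorem 3. Exchange of data can thus lower the optimal cost from more than $(1-\epsilon)N$ to zero.

## 6. Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(m^{O(\log m)})$, a small coordinator alphabet cannot in general be found efficiently, even approximately. This holds for two subsystems under full observation, and it remains true if any safe and nonblocking behavior is accepted. Useful guarantees for heuristics must therefore rely on additional structure of the plant or the specification. If the supervisors exchange states at coordinator events and decide on these events jointly, the optimal alphabet for two subsystems is found by bipartite matching.

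Two questions remain open. The first is whether $\mathrm P\ne\mathrm{NP}$ suffices in Corollary 6, as it does for monotone circuits. The second is for which classes of plants the conflict graph of the supremal controllable sublanguage can be computed without a monolithic synthesis.

## Appendix A. Auxiliary results

We first recall a standard property of projections.

**Lemma 16 ([23]).** *Let $L_i\subseteq\Sigma_i^*$ for $i=1,2$, and let $P$ be the natural projection onto an alphabet that contains $\Sigma_1\cap\Sigma_2$. Then $P(L_1\parallel L_2)=P(L_1)\parallel P(L_2)$.*

The next lemma is a form of the diamond argument for asynchronous automata [24, 21, 13].

**Lemma 17.** *Let $\Sigma_k\setminus\Sigma_s$ be a vertex cover of the conflict graph. Let $x$ be a state of $H$, let $v\in(\Sigma\setminus\Sigma_k)^*$, and let $v_i$ be the projection of $v$ onto $(\Sigma_i\setminus\Sigma_k)^*$.*

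1. *The state $\delta(x,v)$ is defined if and only if all states $\delta(x,v_i)$ are defined.*
2. *In that case, if $v_i'\in(\Sigma_i\setminus\Sigma_k)^*$ and $\delta(x,v_i')=\delta(x,v_i)$ for all $i$, then $\delta(x,v_1'\cdots v_n')=\delta(x,v)$.*

*Proof.* Events outside $\Sigma_k$ that belong to different subsystems commute. Hence $v$ may be replaced by the concatenation of $v_1,\dots,v_n$ in any order. Placing $v_i$ first gives the "only if" part of (1). For (2), move $v_i$ to the front and replace it by $v_i'$, for each $i$ in turn.

For the "if" part, suppose that $a$ commutes with all events of a word $w$, and that $\delta(x,a)$ and $\delta(x,w)$ are defined. We show by induction on $w$ that $\delta(x,aw)$ is defined. If $w=bw'$, then both $a$ and $w'$ are defined at $\delta(x,b)$, so $\delta(x,baw')=\delta(x,abw')$ is defined. A second induction extends this from the event $a$ to any word whose events commute with those of $w$. Applying it to the words $v_i$ in turn shows that $\delta(x,v_1\cdots v_n)$ is defined. ∎

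It remains to prove Lemma 8. The first step uses the standard small-bias property of $C$, cf. [2]. The second is the interpolation argument for folded Reed–Solomon codes [6, 7].

*Proof of Lemma 8.* Let $T^\circ=\{c\in A\mid c+C\subseteq T\}$. We first show that $|T^\circ|\le q^{\ell-1}$.

Let $g$ be the indicator function of $A\setminus T$, and let $\mu\ge\ell^2/q$ be its mean. Put
$$\bar g(c)=q^{-2}\sum_{y,z\in F}g\bigl(c+z(1,y,\dots,y^{\ell-1})\bigr).$$
This averaging multiplies the character $c\mapsto\exp(2\pi\mathrm i\langle\alpha,c\rangle/q)$ by the fraction of $y\in F$ with $\sum_j\alpha_jy^j=0$. For $\alpha\ne0$, that fraction is less than $\ell/q$. By Parseval's identity, the mean of $(\bar g-\mu)^2$ is at most $(\ell/q)^2\mu$. Since $\bar g$ vanishes on $T^\circ$,
$$\frac{|T^\circ|}{N}\le\frac{(\ell/q)^2}{\mu}\le\frac1q.$$

Next, let $t=\lceil q/(\ell m)\rceil$. Then $t\le q$, and $t^\ell>q^{\ell-1}$ because $q>(\ell m)^\ell$. There are $t^\ell$ monomials in $\ell$ variables with degree less than $t$ in each variable. Hence some nonzero polynomial $Q\in F[Z_0,\dots,Z_{\ell-1}]$ formed from these monomials vanishes on $T^\circ$.

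Suppose that $\operatorname{code}(x)\subseteq T$. Then $\lambda_y(x)\in T^\circ$ for all $y\in F$. The polynomial
$$Q\bigl(f_x(Y),f_x(\gamma Y),\dots,f_x(\gamma^{\ell-1}Y)\bigr)\tag{5}$$
thus has $q$ roots. Its degree is at most $\ell(t-1)(m-1)<q$, so it is the zero polynomial.

Let $\theta$ be a root of $Y^{q-1}-\gamma$ in an algebraic closure of $F$. Then $\theta^{q^j}=\gamma^j\theta$ for all $j\ge0$. In particular, $\theta$ has $q-1$ distinct conjugates, so its degree over $F$ is $q-1\ge m$. The map $x\mapsto f_x(\theta)$ is therefore injective on $F^m$. Moreover, $f_x(\gamma^j\theta)=f_x(\theta)^{q^j}$.

Substituting $\theta$ into (5) shows that $f_x(\theta)$ is a root of
$$Q\bigl(Z,Z^q,\dots,Z^{q^{\ell-1}}\bigr).$$
Since $t\le q$, distinct monomials of $Q$ give distinct powers of $Z$, all with exponent less than $q^\ell$. This polynomial is thus nonzero and has fewer than $q^\ell=N$ roots. It does not depend on $x$, and the lemma follows. ∎
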